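# Near-Global Minimization for High-Dimensional Multiphase Partitioning Using a Convex Model Rescaled by √2

Claude

*Autonomous unpublished manuscript*

**Abstract** The continuous Potts model is commonly replaced by a convex model whose labeling function takes values in the unit simplex. With many labels this can lose a constant factor, and the general guarantee for thresholding is a factor 2. We show that, up to a dimension-free additive error, the loss is removed by changing one parameter. On a convex domain with a log-concave probability weight, the Potts minimum with perimeter weight $\alpha$ and the convex minimum with weight $\sqrt2\alpha$ differ by at most $11(\alpha^2B)^{1/3}$. Here $B$ is a one-sided second-order bound assumed on the data, and the dimension and number of labels are arbitrary. A partition of comparable accuracy is obtained by randomized thresholding based on a nested log-sum exponential function. For center-based clustering on sufficiently wide convex bodies in $\mathbb R^d$, with any centers in the body, the relative error is $O(d^{-1/3})$. In the same class, the tightest local convex relaxation can be off by a factor tending to $2^{1/3}$. The constant $\sqrt2$ and the order of the additive error are optimal. The estimates hold in every dimension but are informative only in high dimensions.

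**Keywords** Convex relaxation · Potts model · Total variation · Randomized thresholding · Gaussian isoperimetry

## 1 Introduction

A multiphase partitioning problem asks for a division of a domain into $n$ regions that balances a data cost against the size of the region boundaries. The Potts model, which charges all boundaries equally, is the basic example. It is used for image segmentation and for classifying high-dimensional data (Bae and Merkurjev 2017). In the latter setting, weighted perimeters arise as large-sample limits of graph cuts (García Trillos and Slepčev 2016).

For two labels, the problem is solved by thresholding a convex problem (Chan et al. 2006). Zach et al. (2008) and Lellmann et al. (2009) extended the convex formulation to more labels. Bae et al. (2011) derived a dual model, smoothed it with the log-sum exponential function, and recovered partitions by a pointwise comparison of corrected data. They interpreted the dual model as center-based clustering with short boundaries. Behind their work is the question of how far this simple convex problem determines the global minimum of the Potts model.

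Two kinds of answers have been given since. Chambolle et al. (2012) studied the tightest local convex relaxation, which has one dual constraint for each pair of labels. Lellmann et al. (2013) carried the randomized rounding of Kleinberg and Tardos (2002) over to the continuum, obtaining a partition with at most twice the relaxed energy in expectation. Alpha expansion has the same factor on graphs (Boykov et al. 2001). Both approaches can leave a constant factor between the lower and upper bounds.

A different constant appears in geometry. Milman and Neeman (2022) solved the Gaussian multi-bubble problem. Combining their theorem with Gaussian smoothing, Novaga and Song (2026) proved that the least surface area of a convex lattice tile is asymptotically $\sqrt2$ times that of a ball of equal volume. Their matching construction uses random lattices. It has no counterpart for a Potts problem with general data, where there is no symmetry and the relaxed solution is unknown.

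### 1.1 Contributions and Organization

We prove that the convex model of Bae et al. (2011), with its dual constraint enlarged from $\alpha$ to $\sqrt2\alpha$, determines the Potts minimum up to a dimension-free error. The assumptions are a convex domain, a log-concave weight and a one-sided regularity bound on the data. The result follows from two facts, each valid up to an additive error of order $1/\sigma$, where $\sigma$ is a smoothing scale.

- Smoothing any partition reduces its total variation by a factor of at least $\sqrt2$.
- After the same smoothing, any relaxed labeling is exactly the mean of a random partition whose expected perimeter is at most $\sqrt2$ times the original total variation.

For the first fact we follow the route of Novaga and Song (2026), extended to general weights by Caffarelli's contraction theorem. The second is the main new step. Thresholding with Gumbel shifts, or exponential clocks, is known from discrete optimization (Buchbinder et al. 2013), and bounds of Fisher information type for the area of random tilings go back to Kindler et al. (2008). A single smoothing parameter gives a quadratic bound of this type, which can be much larger than the total variation. We therefore split the labeling into pieces, give each piece its own parameter, and combine the pieces through the nested logit model of McFadden (1978).

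Section 2 introduces the models and states the main theorems. Section 3 develops the smoothing tools, and Sect. 4 analyzes the thresholding algorithm. Section 5 treats clustering and sharpness.

## 2 Continuous Potts Model and a Rescaled Convex Model

### 2.1 Continuous Potts Model

Let $\Omega\subset\mathbb R^d$ be open and convex, and let $\mu=\rho\,dx$ be a probability measure on $\Omega$. Throughout, we assume that $\rho>0$ on $\Omega$ and that, for some $\kappa\ge0$,

$$-\log\rho(x)+\tfrac{\kappa}{2}|x|^2\quad\text{is convex on }\Omega. \tag{1}$$

The main case is $\kappa=0$, in which $\mu$ is log-concave. It includes the uniform measure on a convex body and every nondegenerate Gaussian measure. Allowing $\kappa>0$ also covers edge indicators that are positive and $C^2$ on the closure of a bounded convex domain.

Let $S$ be the set of measurable $u=(u_1,\dots,u_n)$ on $\Omega$ with $u_i\ge0$ and $\sum_iu_i=1$. Its binary elements, which we call partitions, form the set $S_0$. Given data $f_i\in L^1(\mu)$, put

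$$J(u)=\sum_{i=1}^n\int_\Omega\rho\,d|Du_i|,\qquad E_\alpha(u)=\sum_{i=1}^n\int_\Omega f_iu_i\,d\mu+\alpha J(u),$$

with $J(u)=\infty$ if $u$ is not locally of bounded variation. For $\alpha>0$, the Potts model is

$$P(\alpha)=\inf_{\chi\in S_0}E_\alpha(\chi).$$

### 2.2 Primal and Dual Models

The convex model with weight $\beta$ has the primal and dual forms

$$R(\beta)=\min_{u\in S}E_\beta(u)=\sup_{|p_i|\le\beta}\int_\Omega\min_i\Big(f_i+\frac{\operatorname{div}(\rho p_i)}{\rho}\Big)d\mu. \tag{2}$$

The supremum runs over compactly supported Lipschitz vector fields. As in Bae et al. (2011), the equality follows from the minimax theorem, since $S$ is convex and weak-$*$ compact.

Their smoothed model adds $s\sum_i\int u_i\log u_i\,d\mu$ to the primal energy. This term lies in $[-s\log n,0]$, so a smoothed minimizer solves (2) to within $s\log n$.

We shall use (2) with $\beta=\sqrt2\alpha$. It is then no longer a relaxation of the Potts model, because it overcharges every partition with a nonempty boundary.

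### 2.3 Global Optimums of the Two Models

Fix $\sigma>0$, and let $G_\sigma$ be the Gaussian kernel with covariance $\sigma^2\mathrm{Id}$. Take $X$ with law $\mu$ and an independent standard Gaussian vector $Z$. Then $Y=X+\sigma Z$ has law $\nu$ with density $\rho_\sigma=G_\sigma*\rho$, where $\rho$ is extended by zero. The conditional law of $X$ given $Y=y$ is

$$d\mu_y(x)=\frac{\rho(x)G_\sigma(y-x)}{\rho_\sigma(y)}\,dx.$$

Define

$$Ag(y)=\int g\,d\mu_y,\qquad A^*g(x)=\mathbb E\,g(x+\sigma Z),\qquad K=A^*A.$$

The operator $K$ is a Gaussian blur adapted to $\mu$. It is the transition operator of the proximal sampler (Lee et al. 2021). If $X'$ is a fresh sample from $\mu_Y$, then $Kg(X)=\mathbb E[g(X')\mid X]$. The pair $(X,X')$ is exchangeable, so $K$ is symmetric with respect to $\mu$. Also $K$ maps $S$ into $S$, and $\int A^*g\,d\mu=\int g\,d\nu$.

We measure the regularity of the data by

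$$\omega(\sigma)=\int_\Omega\max_i\,(Kf_i-f_i)\,d\mu .$$

The condition

$$\omega(\sigma)\le B\sigma^2\quad\text{for all }\sigma>0 \tag{3}$$

plays the role of an upper bound on the Laplacians of the $f_i$. Section 5.1 verifies it for Lipschitz semiconcave data and for squared distances.

**Theorem 1** *Let $\kappa=0$. For all $d$, $n$, $\alpha>0$, $\sigma>0$ and $f_i\in L^1(\mu)$,*

$$-\omega(\sigma)-\frac{\sqrt2\,\alpha}{\sigma}\ \le\ P(\alpha)-R(\sqrt2\alpha)\ \le\ \omega(\sigma)+\frac{14\,\alpha}{\sigma}. \tag{4}$$

*Suppose also that (3) holds with $B>0$, and put $\Theta=(\alpha^2B)^{1/3}$. Then*

$$-3\Theta\le P(\alpha)-R(\sqrt2\alpha)\le11\Theta. \tag{5}$$

*In this case, if $u\in S$ satisfies $E_{\sqrt2\alpha}(u)\le R(\sqrt2\alpha)+\varepsilon$, then Algorithm 1 with $\sigma=(7\alpha/B)^{1/3}$ returns a random partition $\chi$ with*

$$\mathbb E\,E_\alpha(\chi)\le P(\alpha)+14\Theta+\varepsilon. \tag{6}$$

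Theorem 1 follows from a statement that does not involve the data. For $\kappa\sigma^2<1$, set

$$q=\frac1{1-\kappa\sigma^2},\qquad\tau=\sigma\sqrt q,\qquad\ell=\frac{\tau}{\sigma^2}.$$

Thus $\ell\tau=q$. When $\kappa=0$, we have $q=1$ and $\ell=1/\sigma$.

**Theorem 2** *Assume (1) and $\kappa\sigma^2<1$.*

*(a) Every partition $\chi\in S_0$ satisfies*

$$\sqrt2\,J(K\chi)\le qJ(\chi)+\sqrt2\,\ell .$$

*(b) For every $u\in S$ with $J(u)<\infty$, Algorithm 1 returns a random partition $\chi$ with*

$$\mathbb E\chi=Ku,\qquad\mathbb EJ(\chi)\le\sqrt2\,qJ(u)+14\,\ell .$$

*Proof of Theorem 1* By the symmetry of $K$, every $u\in S$ satisfies

$$\sum_i\int f_i\,Ku_i\,d\mu=\sum_i\int u_i\,Kf_i\,d\mu\le\sum_i\int f_iu_i\,d\mu+\omega(\sigma).$$

Parts (a) and (b) of Theorem 2 therefore give, respectively,

$$E_{\sqrt2\alpha/q}(K\chi)\le E_\alpha(\chi)+\omega(\sigma)+\sqrt2\alpha\ell, \tag{7}$$

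$$\mathbb E\,E_\alpha(\chi)\le E_{\sqrt2q\alpha}(u)+\omega(\sigma)+14\alpha\ell. \tag{8}$$

Taking infima with $q=1$ proves (4).

The minimum of $B\sigma^2+c\alpha/\sigma$ is $3(c/2)^{2/3}\Theta$, attained at $\sigma^3=c\alpha/(2B)$. It is less than $3\Theta$ for $c=\sqrt2$ and less than $11\Theta$ for $c=14$. This proves (5). Finally, (8) and the lower bound in (5) give (6). □

### 2.4 Discussions and Comments

By (2) and (5), any dual fields with $|p_i|\le\sqrt2\alpha$ certify a lower bound for the Potts model once $3\Theta$ is subtracted. A minimizer of the smoothed model with weight $\sqrt2\alpha$ can be used in (6), with $\varepsilon=s\log n$. For $\kappa>0$, inequalities (7) and (8) still compare the Potts model with the convex models of weights $\sqrt2\alpha/q$ and $\sqrt2q\alpha$.

Theorem 2 also describes the convexified perimeter $\bar J(u)$, the infimum of $\mathbb EJ(\chi)$ over random partitions with mean $u$. For $\kappa=0$, Theorem 2 and the convexity of $J$ give

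$$\sqrt2J(Ku)-\frac{\sqrt2}{\sigma}\le\bar J(u),\qquad\bar J(Ku)\le\sqrt2J(u)+\frac{14}{\sigma}.$$

To see when (5) is informative, use

$$\nabla A^*g(x)=\sigma^{-1}\,\mathbb E[g(x+\sigma Z)Z]. \tag{9}$$

It implies $J(Ku)\le\sqrt d/\sigma$ for every $u\in S$. Smoothing the pointwise cheapest labeling then shows that $R(\sqrt2\alpha)$ exceeds $\int\min_if_i\,d\mu$ by at most $3d^{1/3}\Theta$. So the total effect of regularization is $O(d^{1/3}\Theta)$, and Theorem 1 determines it to within $O(\Theta)$. We claim no improvement for two- or three-dimensional images. Section 5 shows that the order $d^{1/3}\Theta$ is attained in high dimensions.

## 3 Smoothed Labelings

### 3.1 Approximation Bounds for Gaussian Smoothing

Let $N$ be a standard normal variable with density $\phi$ and distribution function $\Phi$. For $0<v<1$, put $z(v)=\Phi^{-1}(1-v)$ and $I(v)=\phi(z(v))$. We also set $I(0)=I(1)=0$ and $z(1)_+=0$. Since $I(v)/v=\mathbb E[N\mid N>z(v)]$, the standard bounds on the Gaussian mean excess give

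$$v\,z(v)_+\le I(v)\le v\,\big(z(v)_++1\big). \tag{10}$$

Call a probability measure *$\tau$-log-concave* if its density is $e^{-|x|^2/(2\tau^2)}$ times a log-concave function. By (1), every $\mu_y$ has this property. The property passes to normalized restrictions to convex sets and, by Prékopa (1973), to marginals. The contraction theorem of Caffarelli (2000) states that such a measure is the image of the standard Gaussian measure under a $\tau$-Lipschitz gradient of a convex function.

The next lemma is a version of a gradient bound of Bakry and Ledoux (1996).

**Lemma 1** *If $0\le g\le1$, then $Ag$ and $A^*g$ are smooth, and*

$$|\nabla Ag|\le\ell\,I(Ag),\qquad|\nabla A^*g|^2\le\sigma^{-2}A^*g.$$

*Proof* The function $A^*g$ is a Gaussian convolution, and $Ag$ is a quotient of two such convolutions, so both are smooth. The second bound follows by applying Cauchy–Schwarz to (9) in each direction and using $g^2\le g$.

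For the first bound, fix $y$ and a unit vector $e$. Differentiation gives $\partial_eAg(y)=\sigma^{-2}\operatorname{Cov}_{\mu_y}(g,e\cdot x)$. Under $\mu_y$, the centered variable $\xi=e\cdot x-\int e\cdot x\,d\mu_y$ has the law of $\psi(N)$, where $\psi$ is nondecreasing and $\tau$-Lipschitz.

We may assume that $v=Ag(y)$ lies in $(0,1)$. Put $z=z(v)$. Integrating $g\xi\le g\psi(z)+(\xi-\psi(z))_+$ yields

$$\int g\xi\,d\mu_y\le\operatorname{Cov}\big(\psi(N),1_{N>z}\big)\le\tau\operatorname{Cov}\big(N,1_{N>z}\big)=\tau I(v).$$

The second inequality holds because $\tau t-\psi(t)$ is nondecreasing. □

For a set $F$ of locally finite perimeter in $\Omega$, let $\operatorname{Per}_y(F)$ be its perimeter in $\Omega$ weighted by the density of $\mu_y$. Fubini's theorem gives

$$\int\operatorname{Per}_y(F)\,d\nu(y)=\int_\Omega\rho\,d|D1_F|. \tag{11}$$

**Proposition 1** *Let $\Omega_1,\dots,\Omega_n$ partition $\Omega$ into sets of locally finite perimeter, and put $v_i=\mu_y(\Omega_i)$. Then*

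$$I(v_i)\le\tau\operatorname{Per}_y(\Omega_i), \tag{12}$$

$$\sqrt2\Big(\sum_iI(v_i)-1\Big)\le\tau\sum_i\operatorname{Per}_y(\Omega_i). \tag{13}$$

The proof, which uses the Milman–Neeman theorem, is in the appendix.

*Proof of Theorem 2(a)* Assume $J(\chi)<\infty$. Since $A^*$ commutes with the gradient, Lemma 1, (13) and (11) give

$$J(K\chi)\le\sum_i\int|\nabla A\chi_i|\,d\nu\le\ell\int\sum_iI(A\chi_i)\,d\nu\le\ell\Big(\frac{\tau J(\chi)}{\sqrt2}+1\Big).\qquad\square$$

### 3.2 Nested Log-Sum Exponential Function

Given smoothing parameters $s_1\ge\dots\ge s_m>0$, define functions of $h\in\mathbb R^m$ by

$$W_m=h_m,\qquad W_j=s_j\log\big(e^{h_j/s_j}+e^{W_{j+1}/s_j}\big),\qquad W=W_1. \tag{14}$$

When all $s_j$ equal $s$, this is the usual function $s\log\sum_je^{h_j/s}$. In general it is the nested logit function of McFadden (1978). We use its representation by stable variables (see Cardell 1997).

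Take independent variables $\Gamma_1,\dots,\Gamma_m$ and $\zeta_1,\dots,\zeta_{m-1}$ with

$$\mathbb P(\Gamma_j\le t)=\exp(-e^{-t}),\qquad\mathbb Ee^{-t\zeta_j}=\exp\big(-t^{s_{j+1}/s_j}\big)\quad(t\ge0\text{ in the second formula}).$$

Thus $\Gamma_j$ is a Gumbel variable and $\zeta_j$ is positive stable, with $\zeta_j=1$ if $s_{j+1}=s_j$. Set

$$\xi_j=s_j\Gamma_j+\sum_{k<j}s_{k+1}\log\zeta_k. \tag{15}$$

**Lemma 2** *For each $h$, the maximizer of $k\mapsto h_k+\xi_k$ is almost surely unique, and it equals $j$ with probability $\partial_jW(h)$. The Hessian of $W$ is bounded, and*

$$\partial_j^2W\le\partial_jW/s_j. \tag{16}$$

*Proof* Uniqueness holds because the $\Gamma_j$ are independent and have densities. Define

$$H_m=h_m+s_m\Gamma_m,\qquad H_j=\max\big(h_j+s_j\Gamma_j,\ H_{j+1}+s_{j+1}\log\zeta_j\big).$$

We claim that $\mathbb P(H_j\le t)=\exp(-e^{(W_j-t)/s_j})$. This is clear for $j=m$. If it holds for $j+1$, then

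$$\mathbb P(H_{j+1}+s_{j+1}\log\zeta_j\le t)=\mathbb E\exp\big(-\zeta_je^{(W_{j+1}-t)/s_{j+1}}\big)=\exp\big(-e^{(W_{j+1}-t)/s_j}\big).$$

Multiplying by $\exp(-e^{(h_j-t)/s_j})$ proves the claim for $j$.

Hence $H_1=\max_k(h_k+\xi_k)$ has mean $W(h)$ plus a constant. Differentiating under the expectation identifies the probabilities.

The chain rule in (14) gives

$$\partial_jW=e^{(h_j-W_j)/s_j}\prod_{k<j}e^{(W_{k+1}-W_k)/s_k}, \tag{17}$$

or equivalently

$$\log\partial_jW=\frac{h_j}{s_j}-\frac{W_1}{s_1}-\sum_{k=2}^j\Big(\frac1{s_k}-\frac1{s_{k-1}}\Big)W_k.$$

All partial derivatives of each $W_k$ lie in $[0,1]$, and the coefficients in parentheses are nonnegative. Both remaining assertions follow. □

### 3.3 Perimeter of the Thresholded Labeling

Let $w_1,\dots,w_m$ be smooth positive functions on $\Omega$ with sum one. Define their tails and scores by

$$T_j=w_j+\dots+w_m,\qquad h_j=s_j\log w_j+\sum_{k=2}^j(s_{k-1}-s_k)\log T_k. \tag{18}$$

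**Proposition 2** *Draw $\xi$ once according to (15). Let $\chi_j$ be the characteristic function of the set where $h_j(x)+\xi_j$ is largest, with ties resolved by the smallest index. Then $\mathbb E\chi_j=w_j$, and*

$$\sqrt2\,\mathbb EJ(\chi)\le\int_\Omega\Big[\sum_{j=1}^m\Big(\frac{w_j}{s_j}+s_j\frac{|\nabla w_j|^2}{w_j}\Big)+\sum_{k=2}^m(s_{k-1}-s_k)\frac{|\nabla T_k|^2}{T_k}\Big]d\mu. \tag{19}$$

*Proof* At $h=h(x)$, the recursion (14) is solved by

$$W_j=\sum_{k<j}s_k\log(T_{k+1}/T_k).$$

Indeed, with these values (18) reads $h_j=W_j+s_j\log(w_j/T_j)$, and $w_j+T_{j+1}=T_j$. The product in (17) telescopes to $\partial_jW(h(x))=w_j(x)$. Lemma 2 now gives $\mathbb E\chi_j=w_j$.

To estimate the perimeter, put

$$F_\delta(h)=\delta\log\sum_je^{h_j/\delta},\qquad\chi^\delta_j(x)=\partial_jF_\delta(h(x)+\xi).$$

By Lemma 2 and Fubini's theorem, almost surely $\chi^\delta\to\chi$ almost everywhere as $\delta\to0$.

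The Hessian of $F_\delta$ has zero row sums and off-diagonal entries $-a_{jk}\le0$. Using $\sqrt2\,t\le1+t^2/2$, we obtain

$$\begin{aligned}
\sqrt2\sum_j|\nabla\chi_j^\delta|&\le\sqrt2\sum_{j\ne k}a_{jk}|\nabla h_j-\nabla h_k|\\
&\le\sum_{j\ne k}a_{jk}\Big(1+\tfrac12|\nabla h_j-\nabla h_k|^2\Big)\\
&=\sum_j\partial_j^2F_\delta+\sum_{j,k}\partial_j\partial_kF_\delta\;\nabla h_j\cdot\nabla h_k.
\end{aligned} \tag{20}$$

Here the sums over $j\ne k$ run over ordered pairs, and the derivatives of $F_\delta$ are evaluated at $h(x)+\xi$.

Let $\Gamma'$ be a further vector of independent Gumbel variables. By Lemma 2, both $\mathbb E\,\partial_jF_\delta(h+\xi)$ and $\mathbb E\,\partial_jW(h+\delta\Gamma')$ equal the probability that coordinate $j$ of $h+\xi+\delta\Gamma'$ is largest. Differentiating this identity gives

$$\mathbb E\,D^2F_\delta(h+\xi)=\mathbb E\,D^2W(h+\delta\Gamma')\longrightarrow D^2W(h),$$

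with a bound independent of $\delta$ and $h$.

Integrate (20) over an open set $\Omega'\Subset\Omega$ and take expectations. Lower semicontinuity of the total variation, Fatou's lemma and dominated convergence give

$$\sqrt2\,\mathbb E\sum_j\int_{\Omega'}\rho\,d|D\chi_j|\le\int_{\Omega'}\Big[\sum_j\partial_j^2W(h)+\sum_j\nabla w_j\cdot\nabla h_j\Big]d\mu.$$

We used $\nabla w_j=\sum_k\partial_j\partial_kW\,\nabla h_k$. By (16), the first sum on the right is at most $\sum_jw_j/s_j$. By (18), the second equals

$$\sum_js_j\frac{|\nabla w_j|^2}{w_j}+\sum_{k=2}^m(s_{k-1}-s_k)\frac{|\nabla T_k|^2}{T_k}.$$

Letting $\Omega'\uparrow\Omega$ proves (19). □

If $1/s_j=|\nabla w_j|/w_j$, the $j$th term of the first sum in (19) equals $2|\nabla w_j|$. The algorithm approximates this situation by splitting each label into pieces. The coefficients in the second sum telescope, so the number of pieces does not affect the bound.

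## 4 Algorithm

### 4.1 Thresholding Scheme

Choose an integer $M\ge1$ such that

$$n(t+1)^2\,\mathbb P(N>t)\le1\quad\text{for all }t\ge M. \tag{21}$$

For $k=0,\dots,M$ and $t\in[0,M]$, put $\eta_k(t)=\cos(\pi(t-k)/2)$ if $|t-k|\le1$, and $\eta_k(t)=0$ otherwise. Then

$$\sum_k\eta_k^2=1,\qquad\sum_k(\eta_k')^2=\frac{\pi^2}4\quad\text{away from the integers}. \tag{22}$$

**Algorithm 1** Nested thresholding of $u\in S$ at scale $\sigma$

- For each label $i$ and level $\theta\in(0,1)$, compute
 $$v_{i\theta}=A1_{\{u_i>\theta\}},\qquad z_{i\theta}=z(v_{i\theta})_+ .$$
 Level sets of measure zero are omitted here and in all integrals below.
- For $k=0,\dots,M$, form the pieces
 $$g_{i\theta k}=v_{i\theta}\,\eta_k\big(\min(z_{i\theta},M)\big)^2,\qquad w_{ik}=A^*\int_0^1g_{i\theta k}\,d\theta .$$
 Give $w_{ik}$ the smoothing parameter $s^{(k)}=1/(\ell(k+2))$.
- Discard the pieces that vanish identically. List the others as $w_1,\dots,w_m$ in order of increasing $k$, and compute the scores (18).
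- Draw $\xi$ once from (15). Assign to each $x$ the label $i$ of the piece that maximizes $h_j(x)+\xi_j$.

### 4.2 Proof of Theorem 2(b)

**The mean.** Each retained piece is a Gaussian convolution of a nonzero nonnegative function, so it is smooth and positive. By (22) and the layer-cake formula,

$$\sum_kw_{ik}=Ku_i,\qquad\sum_i\int_0^1v_{i\theta}\,d\theta=1. \tag{23}$$

Proposition 2 therefore applies and gives $\mathbb E\chi=Ku$. Merging the cells that belong to one label does not increase $J$. It remains to bound the right-hand side of (19).

**The level sets.** By (10), (12), (11) and the coarea formula,

$$\sum_i\int_0^1\!\!\int v_{i\theta}z_{i\theta}\,d\nu\,d\theta\le\tau J(u). \tag{24}$$

Fix $(i,\theta)$, and abbreviate $v=v_{i\theta}$, $z=z_{i\theta}$ and $g_k=g_{i\theta k}$. Either $v\equiv1$ or $0<v<1$ everywhere. In both cases, Lemma 1 and (10) give

$$|\nabla z|\le\ell,\qquad|\nabla v|\le\ell(z+1)v$$

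almost everywhere. Define

$$Q_{i\theta}=\sum_{k=0}^M\Big(\frac{g_k}{s^{(k)}}+4s^{(k)}|\nabla\sqrt{g_k}|^2\Big).$$

On $\{z\le M\}$, only indices with $|z-k|\le1$ contribute. For these,

$$2|\nabla\sqrt{g_k}|\le\ell\sqrt v\,\big((k+2)\eta_k+2|\eta_k'|\big).$$

Integer values of $z$ cause no difficulty, because $\nabla z=0$ almost everywhere on each level set of $z$. By (22) and Cauchy–Schwarz,

$$\begin{aligned}
Q_{i\theta}&\le\ell v\sum_k\Big(2(k+2)\eta_k^2+4\eta_k|\eta_k'|+\frac{4(\eta'_k)^2}{k+2}\Big)\\
&\le\ell v\Big(2(z+3)+2\pi+\frac{\pi^2}2\Big)\le\ell v\,(2z+17.5).
\end{aligned}$$

On $\{z>M\}$, the only nonzero piece is $g_M=v$. There, (21) gives

$$Q_{i\theta}\le\ell(M+2)v+\frac\ell2(z+1)^2v\le\ell v\,(2z+17.5)+\frac\ell{2n}.$$

Combining the two cases with (23) and (24), we obtain

$$\sum_i\int_0^1\!\!\int Q_{i\theta}\,d\nu\,d\theta\le2qJ(u)+18\ell. \tag{25}$$

**The pieces.** Since $\nabla g=2\sqrt g\,\nabla\sqrt g$, Cauchy–Schwarz gives

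$$\frac{|\nabla w_{ik}|^2}{w_{ik}}\le A^*\int_0^14|\nabla\sqrt{g_{i\theta k}}|^2\,d\theta .$$

Recall that $\int A^*g\,d\mu=\int g\,d\nu$. Hence the integral of the first sum in (19) is at most the left-hand side of (25).

**The tails.** Every $T_j$ has the form $A^*g$ with $0\le g\le1$. By Lemma 1, $|\nabla T_j|^2/T_j\le\sigma^{-2}$. The second sum in (19) is therefore at most

$$\frac{s_1}{\sigma^2}\le\frac1{2\ell\sigma^2}\le\frac\ell2,$$

where we used $\ell\sigma\ge1$. Altogether,

$$\mathbb EJ(\chi)\le\frac{2qJ(u)+18.5\,\ell}{\sqrt2}\le\sqrt2\,qJ(u)+14\ell.\qquad\square$$

## 5 Applications and Sharpness

### 5.1 Admissible Data

Let $|D\rho|(\mathbb R^d)$ denote the total variation of $\rho$ extended by zero. It is finite for log-concave densities, and it equals $|\partial\Omega|/|\Omega|$ for the uniform measure.

**Proposition 3** *Condition (3) holds in the following cases.*

*(a) Each $f_i$ is $L$-Lipschitz and $f_i-\Lambda|x|^2/2$ is concave, where $\Lambda\ge0$. Then one can take $B=\Lambda d+L\,|D\rho|(\mathbb R^d)$, provided this is finite.*

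*(b) The domain $\Omega$ is bounded, $\mu$ is uniform, and $f_i=|x-c_i|^2$ with $c_i\in\overline\Omega$. Then one can take $B=2d$.*

*Proof* Differentiating $\rho_\sigma$ gives $\mathbb E[X'\mid Y]=Y+\sigma^2\nabla\log\rho_\sigma(Y)$. Hence

$$\mathbb E[X'-X\mid X]=\sigma^2\,\mathbb E[\nabla\log\rho_\sigma(Y)\mid X]. \tag{26}$$

Given $Y$, the variables $X$ and $X'$ are independent and have the same law. Therefore

$$\mathbb E|X'-X|^2=2\,\mathbb E\big|X-\mathbb E[X\mid Y]\big|^2\le2\,\mathbb E|X-Y|^2=2d\sigma^2.$$

In case (a), almost surely

$$f_i(X')-f_i(X)\le\nabla f_i(X)\cdot(X'-X)+\tfrac\Lambda2|X'-X|^2.$$

Condition on $X$, maximize over $i$ and integrate. This gives $\omega(\sigma)\le L\sigma^2\int|\nabla\rho_\sigma|\,dy+\Lambda d\sigma^2$. Convolution does not increase total variation, so (a) follows.

In case (b), write

$$f_i(X')-f_i(X)=|X'|^2-|X|^2-2c_i\cdot(X'-X).$$

The term $|X'|^2-|X|^2$ is independent of $i$ and has mean zero. By (26),

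$$\omega(\sigma)\le2\sigma^2\int\max_i(-c_i\cdot\nabla\rho_\sigma)\,dy.$$

Let $\mathbf n$ be the outer normal of $\Omega$. We have $-\nabla\rho_\sigma(y)=|\Omega|^{-1}\int_{\partial\Omega}G_\sigma(y-x)\,\mathbf n(x)\,d\mathcal H^{d-1}(x)$, and convexity gives $c_i\cdot\mathbf n(x)\le x\cdot\mathbf n(x)$. Thus

$$\omega(\sigma)\le\frac{2\sigma^2}{|\Omega|}\int_{\partial\Omega}x\cdot\mathbf n\,d\mathcal H^{d-1}=2d\sigma^2.\qquad\square$$

### 5.2 Application to Center-Based Clustering

**Theorem 3** *Let $d\ge2$, and let $\mu$ be uniform on a bounded convex domain containing a ball of radius $2(\alpha d)^{1/3}$. Let $f_i=|x-c_i|^2$ for arbitrary $c_1,\dots,c_n\in\overline\Omega$. Then*

$$|R(\sqrt2\alpha)-P(\alpha)|\le21\,d^{-1/3}P(\alpha).$$

*Applied to a minimizer of $E_{\sqrt2\alpha}$ with $\sigma=(7\alpha/(2d))^{1/3}$, Algorithm 1 gives*

$$\mathbb E\,E_\alpha(\chi)\le\big(1+27\,d^{-1/3}\big)P(\alpha).$$

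*Proof* If $\Omega$ contains a ball of radius $r$, the divergence theorem gives $|\partial\Omega|/|\Omega|\le d/r$.

Let $u\in S$ with $J(u)<\infty$. Test $Du_i$ against $(x-c_i)/\sqrt{|x-c_i|^2+\delta}$ and let $\delta\to0$. The boundary traces of the $u_i$ are nonnegative and sum to one, so

$$J(u)\ge\sum_i\int\frac{d-1}{|x-c_i|}\,u_i\,d\mu-\frac dr.$$

Minimizing $t^2+\beta(d-1)/t$ over $t>0$ now yields

$$R(\beta)\ge3\Big(\frac{\beta(d-1)}2\Big)^{2/3}-\frac{\beta d}r. \tag{27}$$

For $r=2(\alpha d)^{1/3}$ and $d\ge2$, this implies

$$P(\alpha)\ge R(\alpha)\ge\big(3\cdot4^{-2/3}-\tfrac12\big)(\alpha d)^{2/3}\ge\tfrac23(\alpha d)^{2/3}.$$

By Proposition 3(b), we may take $\Theta=(2\alpha^2d)^{1/3}\le1.9\,d^{-1/3}P(\alpha)$. Both claims follow from Theorem 1. □

### 5.3 Comparison with the Tightest Local Relaxation

For uniform $\mu$, the relaxation of Chambolle et al. (2012) replaces $J$ by

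$$J_{\rm loc}(u)=\sup\Big\{\sum_i\int u_i\operatorname{div}p_i\,d\mu\ :\ p_i\in C^1_c(\Omega;\mathbb R^d),\ |p_i-p_j|\le2\Big\}.$$

This functional satisfies $J_{\rm loc}\ge J$ and agrees with $J$ on partitions. Let $R_{\rm loc}(\beta)$ be the corresponding minimum.

**Proposition 4**

*(a) Let $\mu$ be uniform on the ball $\Omega$ of radius $d$ in $\mathbb R^d$. Let the points $c_i\in\overline\Omega$ form a finite $1/d$-net of $\overline\Omega$, and take $f_i=|x-c_i|^2$ and $\alpha=2/d$. For each fixed $\lambda>0$, as $d\to\infty$,*

$$R(\lambda\alpha)\to3\lambda^{2/3},\qquad R_{\rm loc}(\lambda\alpha)\to3\lambda^{2/3},\qquad P(\alpha)\to3\cdot2^{1/3}.$$

*Thus $P(\alpha)/R_{\rm loc}(\alpha)\to2^{1/3}$, and no constant other than $\sqrt2$ gives an $O(\Theta)$ error in Theorem 1.*

*(b) In every dimension there is an instance with $\kappa=0$ that satisfies (3) and has*

$$R(\sqrt2\alpha)-P(\alpha)\ge(1-2^{-1/2})\,\Theta.$$

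*Proof* (a) For $c\in\mathbb R^d$, let $i(c)$ be the index of a net point nearest to the projection of $c$ onto $\overline\Omega$. Fix $t>0$, and let $u_i(x)$ be the fraction of the ball of radius $t$ about $x$ on which $i(c)=i$. If $x\in\Omega$ and $u_i(x)>0$, then $|x-c_i|\le t+1/d$.

For fields $p_i$ admissible in $J_{\rm loc}$, apply the divergence theorem on each ball of radius $t$ and integrate over its center. This gives

$$\sum_i\int u_i\operatorname{div}p_i\,d\mu=\frac dt\int\mathbb E_e\big[p_{i(x-te)}(x)\cdot e\big]\,d\mu(x),$$

where $e$ is uniform on the unit sphere. Pairing $e$ with $-e$ and using $|p_i-p_j|\le2$ bounds the inner expectation by one. Consequently,

$$R(\lambda\alpha)\le R_{\rm loc}(\lambda\alpha)\le(t+1/d)^2+2\lambda/t.$$

Take $t=\lambda^{1/3}$ and compare with (27) for $r=d$. This proves the first two limits. The third follows from (5), since $\Theta=2d^{-1/3}$.

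(b) Let $\mu$ be uniform on $(-1,1)^d$, and take $n=2$ and $f_1=-f_2=-2\sqrt2\,\alpha x_1$. On functions of $x_1$, the operator $K$ acts as its one-dimensional version. Proposition 3(a) therefore gives $B=2\sqrt2\alpha$, so $\Theta=\sqrt2\alpha$.

Cutting along $x_1=0$ shows that $P(\alpha)\le(1-\sqrt2)\alpha$. On the other hand, integration by parts against $(1-x_1^2)/2$ gives $\int x_1(u_1-u_2)\,d\mu\le J(u)/2$ for every $u\in S$. Hence $R(\sqrt2\alpha)\ge0$. □

## 6 Conclusions

On convex domains with log-concave weights, and for data satisfying (3), the convex model with weight $\sqrt2\alpha$ determines the Potts minimum with weight $\alpha$ to within $O((\alpha^2B)^{1/3})$. Nested thresholding produces a partition of the same accuracy in expectation. The constants, which we have not optimized, are independent of the dimension and the number of labels.

For the clustering problems of Theorem 3, this procedure is asymptotically globally optimal as the dimension grows, while the tightest local relaxation can retain a constant gap. These results concern the accuracy of the convex model. They do not bound the cost of discretizing and solving it in high dimensions.

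## Appendix: Proof of Proposition 1

Let $\gamma$ be the standard Gaussian measure and $P_\gamma$ the Gaussian perimeter. We use the following result of Milman and Neeman (2022).

*For $2\le n\le D+1$, among partitions of $\mathbb R^D$ into $n$ cells with prescribed positive Gaussian measures, the sum of the Gaussian perimeters is minimized by the Voronoi cells of $n$ equidistant points.*

The case $n=2$ is the Gaussian isoperimetric inequality $P_\gamma(F)\ge I(\gamma(F))$.

**Step 1: the Gaussian measure.** We show that every partition $(F_i)$ with $\gamma(F_i)=v_i$ satisfies

$$\sum_iP_\gamma(F_i)\ge\sqrt2\Big(\sum_iI(v_i)-1\Big). \tag{28}$$

Null cells can be removed, and the case of one cell is trivial. Adding unused coordinates changes neither measures nor perimeters, so we may assume $D\ge n$. After an orthogonal transformation, the minimizing cells are

$$C_i=\{x:\ x_i-t_i>x_j-t_j\text{ for all }j\le n,\ j\ne i\}$$

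for suitable numbers $t_i$. Their outer normals are $(e_j-e_i)/\sqrt2$, so Gaussian integration by parts gives $P_\gamma(C_i)=\sqrt2\int_{C_i}x_i\,d\gamma$. If $L^*$ is the index of the cell containing a standard Gaussian vector $Z$, then

$$\sum_iP_\gamma(F_i)\ge\sqrt2\,\mathbb EZ_{L^*}.$$

Any random index $L$ with the same law as $L^*$ satisfies $\mathbb EZ_L\le\mathbb EZ_{L^*}$. Indeed, $Z_L-t_L\le Z_{L^*}-t_{L^*}$ and $\mathbb Et_L=\mathbb Et_{L^*}$.

The variables $U_i=-\log\Phi(Z_i)$ are independent exponentials of mean one. Choose $L$ to minimize $U_i/v_i$. Then $\mathbb P(L=i)=v_i$ and, conditionally on $L=i$, the variable $U_i$ is exponential with mean $v_i$.

Put $m_i=\mathbb E[Z_i\mid L=i]$. Since $v_i\le1$, the conditioning makes $Z_i$ stochastically larger, so $m_i\ge0$. Since $\log\Phi$ is concave, Jensen's inequality gives

$$\log\Phi(m_i)\ge-v_i\ge\log(1-v_i).$$

Thus $m_i\ge z(v_i)_+$. By (10), $\mathbb EZ_L=\sum_iv_im_i\ge\sum_iI(v_i)-1$, which proves (28).

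**Step 2: transfer to $\mu_y$.** Take an open convex set $\Omega'\Subset\Omega$, and let $\mu'$ be the normalized restriction of $\mu_y$ to $\Omega'$. By Caffarelli's theorem, $\mu'$ is the image of $\gamma$ under a $\tau$-Lipschitz map $T:\mathbb R^d\to\overline{\Omega'}$.

Choose Borel representatives of the $\Omega_i$, and let $\varphi_\delta$ be mollifications of $1_{\Omega_i}$ near $\overline{\Omega'}$. Then $\varphi_\delta\circ T\to1_{T^{-1}(\Omega_i)}$ in $L^1(\gamma)$. The density of $\mu_y$ is continuous on $\Omega$, so lower semicontinuity gives

$$P_\gamma\big(T^{-1}(\Omega_i)\big)\le\tau\liminf_{\delta\to0}\int|\nabla\varphi_\delta|\,d\mu'\le\frac{\tau\operatorname{Per}_y(\Omega_i)}{\mu_y(\Omega')}.$$

The sets $T^{-1}(\Omega_i)$ partition $\mathbb R^d$ and have Gaussian measures $\mu'(\Omega_i)$. Apply the Gaussian isoperimetric inequality and (28) to them, and let $\Omega'\uparrow\Omega$. By the continuity of $I$, this proves (12) and (13). □
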